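# A Short Proof of the $\mathcal{O}(n\log n)$ Bound for the Reverse 2-Median Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burkard, Gassner and Hatzl showed that the reverse 2-median problem on trees and the reverse 1-median problem on cacti with one cycle can be solved in $\mathcal{O}(n\log n)$ time, provided that the vertex weights are nonnegative and a unit of length reduction costs the same on every edge. We give a short, self-contained proof of this theorem. Both problems reduce to at most $n$ continuous knapsack problems. After one sorting step, the optimal value of each of them is found independently in $\mathcal{O}(\log n)$ time by halving three sorted lists. The resulting solution is integral if the budget, measured in units of length, and the reduction bounds are integral.

**Keywords:** Reverse optimization, median problems, continuous knapsack problem, selection in sorted lists.

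## 1 Introduction

In a reverse location problem the facilities of a network are fixed, and a limited budget is available for bringing the customers closer to them. In the median version the budget pays for shortening edges, and the aim is to minimize the total weighted distance from the vertices to their nearest facilities.

On general graphs the problem is $\mathcal{NP}$-hard even with one facility [3]. Berman, Ingco and Odoni [2] treated one facility on a tree, and Burkard, Gassner and Hatzl [3] gave a linear time algorithm for one facility on a cycle. In [4] the latter authors obtained the bound $\mathcal{O}(n\log n)$ for two facilities on a tree and for one facility on a cactus with one cycle, in both cases for nonnegative weights and unit costs. This is the theorem we reprove.

The proof in [4] transforms both problems to a path. Each choice of an unused "critical" edge gives a linear program $LP(k)$, and an optimal solution of $LP(k-1)$ is turned into one of $LP(k)$ by shifting budget between edges. This requires update rules for the edges that give and receive budget, monotonicity lemmas for the shifts, an aggregation of the shifts that may oscillate, and a charging argument for the running time.

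From [4] we keep the programs $LP(k)$ and the observation that their coefficients form three monotone sequences. We do not need the transformation to a path or anything about shifts, because we never compare the solutions of two programs. The optimal value of $LP(k)$ is determined by a single threshold, and a two-case lemma finds that threshold in $\mathcal{O}(\log n)$ time.

The tools are classical. The greedy rule for the continuous knapsack problem goes back to Dantzig [5], and discarding items by median tests is the method of Balas and Zemel [1]. Comparing the middle elements of sorted lists and discarding half of one list is a standard selection technique; see Galil and Megiddo [7], Frederickson and Johnson [6] and Kaplan et al. [8] for selection in sorted lists. Our contribution is to observe that a weighted form of this technique replaces the whole shifting analysis. No result of these papers is assumed.

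Section 2 states the problems and derives the programs $LP(k)$. Section 3 expresses their solutions through the threshold. Section 4 computes the threshold and proves the theorem.

## 2 Problem Formulation

We are given a connected graph $G=(V,E)$ with $n$ vertices, a set $F\subseteq V$ of facilities, vertex weights $w_v\ge 0$, edge lengths $l_e$, reduction bounds $u_e$ with $0\le u_e\le l_e$, and a budget $B\ge0$. A vector $x\in\mathbb{R}^E$ is *feasible* if

$$0\le x_e\le u_e\quad(e\in E),\qquad \sum_{e\in E}x_e\le B .$$

Let $d_x$ denote the distance with respect to the lengths $l_e-x_e$. The reverse $|F|$-median problem asks for a feasible $x$ that minimizes

$$z(x)=\sum_{v\in V}w_v\min_{f\in F}d_x(v,f).$$

This is the *unit cost model*. A common price $C>0$ per unit of reduction is covered by replacing $B$ with $B/C$. Arithmetic operations and comparisons take constant time. We write $u(S)=\sum_{e\in S}u_e$ and $a^+=\max\{a,0\}$.

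### 2.1 Two Facilities on a Tree

Let $G$ be a tree with distinct facilities $v'$ and $v''$, and merge them into one vertex $r$. The path between them becomes the only cycle of the new graph; this cycle may be a loop or a pair of parallel edges. Paths from a vertex $v$ to $r$ correspond to paths in the tree that start at $v$ and stop at the first facility they meet. Hence the merging changes neither the feasible set nor $z$, and it suffices to solve the problem of the next subsection.

### 2.2 One Facility on a Cactus with One Cycle

From now on $G$ is a connected graph with exactly one cycle, loops and parallel edges being allowed, and $F=\{r\}$. Write the cycle as $v_0,e_1,v_1,\dots,e_m,v_m=v_0$, where $v_0$ is the first cycle vertex reached from $r$. All other edges are bridges, and the spanning trees of $G$ are $T_k=G-e_k$ for $k=1,\dots,m$.

The *load* $c_k(e)$ is the total weight of the vertices whose path to $r$ in $T_k$ uses $e$. In particular $c_k(e_k)=0$. The total weighted distance to $r$ within $T_k$ is

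$$z_k(x)=\sum_{e\in E}c_k(e)\,(l_e-x_e).$$

Distances in $T_k$ are at least those in $G$, and the distances to $r$ agree if $T_k$ is a shortest path tree rooted at $r$. Such a tree exists for every feasible $x$, so

$$z(x)=\min_{1\le k\le m}z_k(x).\tag{1}$$

Let $LP(k)$ be the problem of minimizing $z_k$ over the feasible vectors. The coefficients of all these programs can be read off from the loads $c:=c_1$.

**Lemma 2.1.** *We have $c(e_1)\le\dots\le c(e_m)$. Moreover, $c_k(e_i)=|c(e_i)-c(e_k)|$ for all $i,k$, and $c_k(e)=c(e)$ for every bridge $e$.*

*Proof.* In every $T_k$ a bridge is used by exactly the vertices that it separates from $r$ in $G$.

Delete all cycle edges from $G$, and let $a_j\ge 0$ be the weight of the component containing $v_j$. The vertices in the component of $v_0$ use no cycle edge. For $1\le j\le m-1$, those in the component of $v_j$ use the cycle edges $e_j,\dots,e_1$ in $T_k$ if $j<k$, and $e_{j+1},\dots,e_m$ if $j\ge k$. Therefore $c_k(e_i)$ equals $a_i+\dots+a_{k-1}$ for $i\le k$ and $a_k+\dots+a_{i-1}$ for $i\ge k$. Taking $k=1$ gives $c(e_i)=a_1+\dots+a_{i-1}$, and the claims follow. □

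## 3 Structural Investigations

Fix $k$. For $I\subseteq E$ and $b\ge0$, say that a number $t\ge0$ *fits* $(I,b)$ if

$$u(\{e\in I: c_k(e)>t\})\le b.\tag{2}$$

The left side is a nonincreasing, right-continuous step function of $t$ that vanishes for large $t$. So the fitting numbers form a half-line $[\tau(I,b),\infty)$. We call $\lambda_k=\tau(E,B)$ the *threshold* of $LP(k)$.

Define the *greedy solution* $x^k$ as follows. Edges of load greater than $\lambda_k$ get $x^k_e=u_e$, and edges of load less than $\lambda_k$ get $x^k_e=0$. The edges of load exactly $\lambda_k$ are taken one at a time, and each receives as much of the remaining budget as its bound allows. This vector is feasible because $\lambda_k$ fits $(E,B)$.

**Lemma 3.1.** *The vector $x^k$ is optimal for $LP(k)$, and*

$$z_k(x^k)=\sum_{e\in E}c_k(e)\,l_e-\lambda_kB-\sum_{e\in E}u_e\,(c_k(e)-\lambda_k)^+.\tag{3}$$

*Proof.* Every feasible $x$ satisfies

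$$\sum_{e}c_k(e)x_e=\lambda_k\sum_e x_e+\sum_e(c_k(e)-\lambda_k)x_e\le\lambda_kB+\sum_e u_e(c_k(e)-\lambda_k)^+ .$$

We check that $x^k$ gives equality. The second sum attains its bound term by term. For the first sum there is nothing to show if $\lambda_k=0$. If $\lambda_k>0$, the numbers just below $\lambda_k$ do not fit. Then the bounds of the edges of load at least $\lambda_k$ add up to more than $B$, so $x^k$ spends the whole budget. □

**Corollary 3.2.** *If $k$ minimizes (3), then $x^k$ minimizes $z$. At most one edge satisfies $0<x^k_e<u_e$, and $x^k$ is integral if $B$ and all $u_e$ are integers.*

*Proof.* For every $j$ and every feasible $x$ we have $z(x^k)\le z_k(x^k)\le z_j(x^j)\le z_j(x)$. By (1), $z(x^k)\le z(x)$. The other assertions follow from the construction of $x^k$. □

## 4 An $\mathcal{O}(n\log n)$ Algorithm

It remains to evaluate (3) quickly. In a preprocessing step we compute the loads $c(e)$ as subtree weights in $T_1$. We store $e_1,\dots,e_m$ in one array and the bridges, sorted by nonincreasing $c(e)$, in another. For both arrays we tabulate the prefix sums of $u_e$, $u_ec(e)$, $l_e$ and $l_ec(e)$. This takes $\mathcal{O}(n\log n)$ time.

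For each $k$, Lemma 2.1 partitions $E$ into three lists, possibly empty, each sorted by nonincreasing load:

| List | Load $c_k(e)$ |
|---|---|
| $e_1,e_2,\dots,e_k$ | $c(e_k)-c(e)$ |
| $e_m,e_{m-1},\dots,e_{k+1}$ | $c(e)-c(e_k)$ |
| the sorted bridges | $c(e)$ |

The lists are never copied. Each of them, and each of its contiguous segments, is given by two array indices. Within one list the load is a fixed affine function of $c(e)$, so the prefix sums yield the following.

**Observation 4.1.** *The sums of $u_e$, of $u_ec_k(e)$ and of $l_ec_k(e)$ over any segment of one of the three lists can be computed in constant time.*

Suppose that one edge of a list has been chosen as its *pivot*. The *head* of the list consists of the pivot and all earlier edges. The *tail* consists of the pivot and all later edges. The next lemma shows that one comparison always allows us to delete a head or a tail.

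**Lemma 4.2.** *Let $b\ge0$, and let $I\ne\emptyset$ be partitioned into nonempty lists sorted by nonincreasing load. Choose a pivot in each list, and let $H$ be the union of the heads.*

1. *If $u(H)\le b$, let $S$ be the head of a list whose pivot has the largest load $\mu$ among the pivots. Then $\tau(I,b)=\tau(I\setminus S,\,b-u(S))$.*
2. *If $u(H)>b$, let $S$ be the tail of a list whose pivot has the smallest load $\mu$ among the pivots. Then $\tau(I,b)=\max\{\mu,\,\tau(I\setminus S,\,b)\}$.*

*Proof.* 1. If $t\ge\mu$, every edge of $I$ with load greater than $t$ lies in $H$. Since $u(H)\le b$ and $u(H\setminus S)\le b-u(S)$, the number $t$ fits both pairs. If $t<\mu$, every edge of $S$ has load greater than $t$, so passing from the first pair to the second subtracts $u(S)$ from both sides of (2). Hence the same numbers fit both pairs.

2. If $t<\mu$, every edge of $H$ has load greater than $t$, so $t$ does not fit $(I,b)$. If $t\ge\mu$, no edge of $S$ has load greater than $t$, so $t$ fits $(I,b)$ if and only if it fits $(I\setminus S,b)$. □

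**Algorithm 1** Computes the threshold $\lambda_k$

```
start with the three lists for k, b := B and λ := 0
while some list is nonempty do
    in each nonempty list, of length q say, let the pivot be edge number ⌈q/2⌉
    let H be the union of the heads
    if u(H) ≤ b then
        take a pivot of largest load and let S be the head of its list
        delete S and set b := b − u(S)
    else
        take a pivot of smallest load μ and let S be the tail of its list
        delete S and set λ := max{λ, μ}
    end if
end while
return λ
```

**Lemma 4.3.** *After the preprocessing, $\lambda_k$ and the value (3) can be computed in $\mathcal{O}(\log n)$ time for any given $k$.*

*Proof.* Let $I$ be the set of edges that Algorithm 1 has not yet deleted. The relations $b\ge 0$ and $\lambda_k=\max\{\lambda,\tau(I,b)\}$ hold at the start, and they are preserved by Lemma 4.2. At the end $\tau(\emptyset,b)=0$, so the algorithm returns $\lambda_k$.

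A list of length $q$ has a head of $\lceil q/2\rceil$ edges and a tail of $\lfloor q/2\rfloor+1$ edges. Thus every round deletes at least half of one list, and there are at most $3(1+\log_2n)$ rounds. What remains of each list is a segment, so a round takes constant time by Observation 4.1.

Finally, the edges of load greater than $\lambda_k$ form an initial segment of each of the three original lists. Three binary searches find these segments, and Observation 4.1 then gives both sums in (3). □

**Algorithm 2** Solves the reverse median problem

```
if the input is a tree with two facilities, merge the facilities
carry out the preprocessing
for k from 1 to m do
    compute λ_k by Algorithm 1 and evaluate (3)
end for
return the greedy solution x^k for an index k with the smallest value
```

**Theorem 4.4.** *In the unit cost model with nonnegative vertex weights, Algorithm 2 solves the reverse 2-median problem on a tree (in particular on a path) and the reverse 1-median problem on a cactus with one cycle in $\mathcal{O}(n\log n)$ time. Its solution reduces at most one edge partially, and it is integral if $B$ and all $u_e$ are integers.*

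*Proof.* Optimality and the two properties of the solution follow from Section 2.1 and Corollary 3.2. The preprocessing takes $\mathcal{O}(n\log n)$ time. By Lemma 4.3, each of the $m\le n$ passes of the loop takes $\mathcal{O}(\log n)$ time. Only one greedy solution is written out, which takes $\mathcal{O}(n)$ time. □

## 5 Conclusion

Theorem 4.4 recovers, with a different algorithm, the time bound of [4, Theorem 4.5], its consequences for trees and cacti with one cycle, and the structural results [4, Theorems 3.4 and 3.5]. Zero weights, equal loads and a budget exceeding $u(E)$ need no separate treatment. Since the preprocessing does not depend on $B$, the optimal value for any further budget is available in $\mathcal{O}(m\log n)$ time.

If $G$ is just a cycle, the linear time algorithm of [3] remains faster than ours. For edge-dependent prices $C_e$, the greedy order is given by the ratios $c_k(e)/C_e$, which need not be monotone along the three lists. Our argument therefore does not improve the $\mathcal{O}(n^2)$ bound noted in [4] for that model.

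## References

[1] E. Balas and E. Zemel, An algorithm for large zero-one knapsack problems, Oper. Res. 28 (1980), 1130–1154.

[2] O. Berman, D.I. Ingco, and A. Odoni, Improving the location of minisum facilities through network modification, Ann. Oper. Res. 40 (1992), 1–16.

[3] R.E. Burkard, E. Gassner, and J. Hatzl, A linear time algorithm for the reverse 1-median problem on a cycle, Networks 48 (2006), 16–23.

[4] R.E. Burkard, E. Gassner, and J. Hatzl, Reverse 2-median problem on trees, Report 2006-15, Graz University of Technology, 2006; journal version in Discrete Appl. Math. 156 (2008), 1963–1976. Theorem numbers refer to the report.

[5] G.B. Dantzig, Discrete-variable extremum problems, Oper. Res. 5 (1957), 266–277.

[6] G.N. Frederickson and D.B. Johnson, The complexity of selection and ranking in $X+Y$ and matrices with sorted columns, J. Comput. System Sci. 24 (1982), 197–208.

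[7] Z. Galil and N. Megiddo, A fast selection algorithm and the problem of optimum distribution of effort, J. ACM 26 (1979), 58–64.

[8] H. Kaplan, L. Kozma, O. Zamir, and U. Zwick, Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps, arXiv:1802.07041, 2018.
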